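# Normal Correlation Mixtures with Spectral Norm Contours and the Radon–Hurwitz Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the bivariate normal density over its correlation produces a function of the maximum norm. For matrices, the counterpart of that norm is the largest singular value. There is exactly one density on $m\times k$ matrices, $m\ge k$, that depends only on the largest singular value and has standard normal entries. We ask whether it too is a correlation mixture of normal distributions, and we find that the answer is arithmetic. With at most finitely many exceptional pairs $(m,k)$, it is such a mixture if and only if $k\le2$ or $k$ is at most the Radon–Hurwitz number of $m+k+1$. For instance, with three columns and at least 2106 rows, a suitable prior exists exactly when the number of rows is divisible by four. The priors are explicit. The converse uses Adams' theorem on vector fields on spheres.

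## 1. Introduction

A simple way to obtain a non-normal distribution with normal marginals is to draw a correlation matrix from a prior and then draw a normal vector with those correlations. The resulting contours can be surprisingly regular. Let $f(x_1,x_2|\rho)$ be the standard bivariate normal density with correlation $\rho$, and let $\Phi$ be the standard normal cdf. Zhang, Brown, George and Zhao (2014) proved that
$$
\int_{-1}^1\frac12 f(x_1,x_2|\rho)\,d\rho=\frac12\big(1-\Phi(\max\{|x_1|,|x_2|\})\big). \tag{1.1}
$$
They identified the right side with a Khintchine mixture of Bryson and Johnson (1982) and characterized it by its square contours and normal marginals. They also asked whether such equivalences persist in higher dimensions and for other distributions.

In this paper we change the shape of the contours. The maximum in (1.1) is the largest singular value of $\mathrm{diag}(x_1,x_2)$, so it is natural to allow a full matrix. Write $\|x\|$ for the largest singular value, or spectral norm, of a real $m\times k$ matrix $x$. Throughout, $m\ge k$ and
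$$d=m+k+1 .$$
The only density that is a function of $\|x\|$ and has standard normal entries is
$$
f_{m,k}(x)=c_{m,k}\int_{\|x\|}^\infty y^{\,m+k-mk}e^{-y^2/2}\,dy , \tag{1.2}
$$
where $c_{m,k}$ is a normalizing constant (see Section 3). We call $f_{m,k}$ a *normal mixture* if it is the marginal density of $X$ when $\mathrm{vec}(X)\,|\,\Sigma\sim N(0,\Sigma)$, for some prior on positive semidefinite $mk\times mk$ matrices $\Sigma$. Singular $\Sigma$ are allowed. Any such prior turns out to be concentrated on correlation matrices. Our question is for which $m$ and $k$ a prior exists.

The answer involves the Radon–Hurwitz number. If $d$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, then $\mathrm{RH}(d)=8a+2^b$. We use two classical theorems.

- **Hurwitz and Radon** (see Shapiro 2000). If $k\le \mathrm{RH}(d)$, there are real $d\times d$ matrices $J_1,\dots,J_k$ with $J_i^TJ_j+J_j^TJ_i=2\delta_{ij}I$.
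- **Adams (1962).** If the unit sphere of $\mathbb R^d$ has $k-1$ continuous tangent vector fields that are linearly independent at every point, then $k\le\mathrm{RH}(d)$.

We are not aware of earlier work on this question. The related problem of positive definite functions of a norm has a long history; see Schoenberg (1938), Cambanis, Keener and Simons (1983), and Koldobsky (2005). The closest general mixture theorem we know is due to Lin, Liu and Xiong (2026): for every norm on $\mathbb R^n$, $n\ge4$, the measure $\|x\|^{3-n}dx$ is a mixture of Lebesgue measures on three-dimensional subspaces. When $n=mk>d$, the density (1.2) behaves like $\|x\|^{d-n}$ at the origin, so it lies beyond the range of that theorem. Radon–Hurwitz vector fields were used by Rubin (2010) to define symmetries in volume comparison problems. Here no such structure is assumed, and the main task is to show that any prior forces it.

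## 2. The Spectral Norm Correlation Mixture

The following theorem answers the question for all but finitely many pairs $(m,k)$.

**Theorem 2.1.** *Let $m\ge k\ge1$ and $d=m+k+1$.*

*(a) If $k\le2$ or $k\le\mathrm{RH}(d)$, then $f_{m,k}$ is a normal mixture.*

*(b) If $k\ge3$ and $k>\mathrm{RH}(d)$, then $f_{m,k}$ is not a normal mixture in each of the following cases:*

- *$m\ge 26k^4$;*
- *$m\ge m_0$, where $m_0$ is an absolute constant that does not depend on $k$;*
- *$m=k=3$.*

The prior for $k\le\mathrm{RH}(d)$ is constructed in Section 3, and the rest is proved in Appendix A.

For $2\times2$ matrices, the prior is the semicircle law on a single correlation, and part (a) becomes a companion to (1.1):
$$
\int_{-1}^1\frac2\pi\sqrt{1-\rho^2}\;f(x_{11},x_{22}|\rho)\,f(x_{12},x_{21}|-\rho)\,d\rho=\frac1{\pi^2}\big(1-\Phi(\|x\|)\big). \tag{2.1}
$$

From three columns on, the answer depends on a congruence that is not visible in (1.2). For large $m$, a prior exists for three columns exactly when $m\equiv0\pmod 4$, for four columns exactly when $m\equiv3\pmod4$, and for five columns exactly when $m\equiv2\pmod8$. For square matrices $d$ is odd and $\mathrm{RH}(d)=1$, so no prior exists once the matrices are large.

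## 3. Connection to the Khintchine Mixture and Random Orthogonal Matrices

Let $O$ be a Haar distributed $d\times d$ orthogonal matrix, and let $U$ be its upper left $m\times k$ block. For any $d\ge m+k$, this block has density proportional to $\det(I-U^TU)^{(d-m-k-1)/2}$ on $\{\|U\|<1\}$ (Eaton 1989, Chapter 7). With our choice of $d$, it is uniform on the spectral norm ball. Let $Y\sim\chi_d$ be independent of $O$, and form the Khintchine-type product
$$X=YU. \tag{3.1}$$
Integrating out $Y$ gives the density (1.2). Each column of $YO$ is a standard normal vector, so the entries of $X$ are standard normal.

To see uniqueness, let $X'$ have a density $h(\|x\|)$ and standard normal entries. Then $\|X'\|$ is independent of $X'/\|X'\|$, whose law does not depend on $h$. Comparing the even moments of $X'_{11}$ and $X_{11}$ shows that $\|X'\|^2$ and $\|X\|^2$ have the same moments. These determine the law, since $\|X\|^2\le Y^2$.

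Now suppose that $k\le\mathrm{RH}(d)$. Let $H$ consist of the first $m$ rows of a Haar orthogonal matrix, let $G\sim N(0,I_d)$ be independent of $H$, and consider
$$H\,[J_1G,\dots,J_kG]. \tag{3.2}$$
The vectors $J_iG/|G|$ are orthonormal. Conditioning on $G$ therefore shows that (3.2) has the law (3.1). Conditioning on $H$ shows that it is a normal mixture with unit variances. This proves Theorem 2.1(a) when $k\le\mathrm{RH}(d)$.

We next consider linear combinations of the entries. The law of $X$ is invariant under orthogonal transformations of the rows and of the columns. If $\xi$ has singular values $\sigma_1,\dots,\sigma_k$, it follows that
$$\operatorname{tr}(\xi^TX)\overset{d}{=}\sigma_1X_{11}+\dots+\sigma_kX_{kk}. \tag{3.3}$$
Let $G$ be the first column of $YO$, let $G'$ be $G$ with its second coordinate deleted, and let $\theta$ be an independent uniform unit vector in $\mathbb R^{d-1}$. Given $G$, the second column of $O$ is uniform on the unit sphere of $G^\perp$. Hence $X_{22}$ has the conditional law of $\theta_1|G'|$, which is that of $\theta^TG'$. For every $k\ge2$, we conclude that
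$$
(X_{11},X_{22})\ \text{is the bivariate normal correlation mixture with }\rho=\theta_1. \tag{3.4}
$$
The same argument for a $4\times4$ Haar matrix gives the uniform prior of (1.1). With three columns we can say more.

**Proposition 3.1.** *Let $k=3$ and $m\ge4$. Then $(X_{11},X_{22},X_{33})$ is a correlation mixture of trivariate normal distributions. Consequently, every linear combination of the entries of $X$ is a scale mixture of centered normal distributions.*

Appendix B gives the proof. In particular, $f_{m,3}$ has a positive characteristic function for every $m\ge4$. The failure in Theorem 2.1(b) for three columns thus escapes both the Fourier positivity test and every test of a single linear combination.

## 4. Discussion: Are There Exceptional Sizes?

The uniqueness property and the Khintchine representation behind (1.1) extend to matrices of every size, while the correlation mixture representation generally does not. Theorem 2.1 leaves finitely many pairs undecided. The smallest are $4\times4$ and $5\times3$. We have not computed $m_0$, and we do not know whether any undecided pair admits a prior. The case $k=2$ calls for some caution, since there a prior exists even when $d$ is odd.

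It would also be interesting to know when the prior can be placed on nonsingular correlation matrices. The prior in (2.1) has this property, whereas (3.2) gives matrices of rank at most $d$.

## Appendix A. Proof of Theorem 2.1

The proof has five steps:

1. To construct a prior when $k=2$.
2. To find the structure and some moments of any prior, and to exclude $m=k=3$.
3. To show that a prior with $k\ge3$ and $m\ge26k^4$ yields $k-1$ independent vector fields on the unit sphere of $\mathbb R^d$.
4. To show that a prior requires $m\ge ck^2$ for an absolute constant $c>0$.
5. To exclude $ck^2\le m<26k^4$ for large $k$.

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the sum of the singular values.

**Step 1.** Let $k=2$, and let $S$ be a random skew-symmetric $m\times m$ matrix with $\|S\|\le1$, whose law is invariant under orthogonal conjugation. Take
$$\Sigma=\begin{pmatrix}I&S\\S^T&I\end{pmatrix}.$$
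If $\xi$ has columns $\xi_1,\xi_2$, the corresponding linear combination has conditional variance $\|\xi\|_F^2+2\xi_1^TS\xi_2$. This is distributed as $\sigma_1^2+\sigma_2^2+2\sigma_1\sigma_2\,e_1^TSe_2$. By (3.3) and (3.4), it suffices to arrange that $e_1^TSe_2$ has the law of $\theta_1$. This is immediate for $m=2$. Odd $m$ is already covered by (3.2).

Let $m=2l\ge4$. Take independent $B_1\sim\mathrm{Beta}(l,1)$ and $B_2\sim\mathrm{Beta}(\frac12,\frac12)$, and put $(y_1,\dots,y_l)=(B_1,B_1B_2,0,\dots,0)$. Let $S$ be an independent Haar conjugate of the block diagonal matrix with blocks
$$\sqrt{1-y_i}\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Then $1-|Se_1|^2=y_1D_1+y_2D_2$, where $(D_1,\dots,D_l)$ is Dirichlet$(1,\dots,1)$ and independent of $y$. With $(a)_n$ denoting the rising factorial,
$$
E(1-|Se_1|^2)^n=\frac{n!}{(l)_n}\cdot\frac{l}{l+n}\sum_{j=0}^n\frac{(1/2)_j}{j!}=\frac{(3/2)_n}{(l+1)_n}.
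$$
Thus $|Se_1|^2\sim\mathrm{Beta}(\frac{m-1}2,\frac32)$. Since $Se_1$ is spherically symmetric in $e_1^\perp$, it has the law of $m-1$ coordinates of a uniform unit vector in $\mathbb R^{m+2}=\mathbb R^{d-1}$. This completes part (a).

**Step 2.** From now on, suppose that $k\ge3$ and that a prior exists. After multiplying $X$ on both sides by independent Haar matrices, we may assume that the prior is invariant under orthogonal transformations of rows and columns.

For unit vectors $u$ and $v$, the variable $v^TXu$ is standard normal. Its conditional variance therefore has first and second moments equal to 1, so it equals 1 almost surely. By continuity, this holds for all $u,v$ simultaneously. Write $\Sigma=I+R$, where $R$ has $m\times m$ blocks $S_{ij}$, $1\le i,j\le k$. Then $\sum u_iu_j\,v^TS_{ij}v=0$ identically, and hence
$$S_{ji}=S_{ij}^T=-S_{ij}. \tag{A.1}$$

*Second and third moments.* Let $\rho_{ij}$ be the conditional correlation of $X_{ii}$ and $X_{jj}$. The moments of $X_{11}+X_{22}$ determine those of $\rho_{12}$, so (3.4) gives
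$$E\rho_{12}^2=\frac1{d-1},\qquad E\rho_{12}^4=\frac3{d^2-1}.$$
Given the preceding columns of $O$, the means of $O_{22}^2$ and $O_{33}^2$ are $(1-O_{21}^2)/(d-1)$ and $(1-O_{31}^2-O_{32}^2)/(d-2)$. Together with $EY^6=d(d+2)(d+4)$, this yields
$$EX_{11}^2X_{22}^2X_{33}^2=\frac{(d+1)(d+4)-2(d+3)}{(d-1)(d-2)}.$$
By the normal moment formula, the left side is also $1+6E\rho_{12}^2+8E\rho_{12}\rho_{23}\rho_{31}$. Hence $E\rho_{12}\rho_{23}\rho_{31}=1/\{(d-1)(d-2)\}$. Invariance and (A.1) now give
$$
\begin{aligned}
t_2&:=E\operatorname{tr}(S_{12}S_{21})=\frac{m(m-1)}{d-1},& s_2&:=E\operatorname{tr}R^2=k(k-1)t_2,\\
t_3&:=E\operatorname{tr}(S_{12}S_{23}S_{31})=\frac{m(m-1)(m-2)}{(d-1)(d-2)},& s_3&:=E\operatorname{tr}R^3=k(k-1)(k-2)t_3.
\end{aligned}\tag{A.2}
$$

*Fourth moments.* If $v,v'$ are independent standard normal vectors in $\mathbb R^n$ and $L$ is skew-symmetric, then
$$E(v^TLv')^4=3(\operatorname{tr}L^2)^2+6\operatorname{tr}L^4. \tag{A.3}$$
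The squared area spanned by $v,v'$ is a product of independent $\chi_n^2$ and $\chi^2_{n-1}$ variables, with second moment $\mu_n=(n-1)n(n+1)(n+2)$. Take standard normal $u,u'\in\mathbb R^k$ and $v,v'\in\mathbb R^m$, independent of each other and of $R$. The forms below are alternating in each pair of vectors, so invariance reduces them to areas times $\rho_{12}$:
$$
E(v^TS_{12}v')^4=\frac{3\mu_m}{d^2-1},\qquad E\{(u\otimes v)^TR(u'\otimes v')\}^4=\frac{3\mu_k\mu_m}{d^2-1}. \tag{A.4}
$$

*The case $m=k=3$.* By (A.1), $R=\sum z_{ab}K_a\otimes K_b$, where $K_ax=e_a\times x$. Rotations of the rows and columns of $X$ rotate the matrix $z$ on its two sides. So for any given $R$ we can make $z=\mathrm{diag}(z_1,z_2,z_3)$ without changing the spectrum of $R$. Then the $z_a$ are the correlations among the diagonal entries, $\operatorname{tr}R^2=4\sum z_a^2$, and $\operatorname{tr}R^3=6z_1z_2z_3$. The determinant of this $3\times3$ correlation matrix is nonnegative, that is,
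$$1-\tfrac14\operatorname{tr}R^2+\tfrac13\operatorname{tr}R^3\ge0 .$$
By (A.2) with $d=7$, the left side has mean $1-\frac32+\frac25<0$. Thus $f_{3,3}$ is not a normal mixture.

*A factorization.* Let $V_1,\dots,V_k$ be the $mk\times m$ block columns of $\Sigma^{1/2}$, so that $V_i^TV_j=\delta_{ij}I+S_{ij}$. Then $P_i=V_iV_i^T$ is an orthogonal projection of rank $m$. Put $Q_i=I-P_i$. For $u\in\mathbb R^{k-1}$, define
$$V_u=\sum_{i<k}u_iV_i,\qquad S_u=V_k^TV_u,\qquad C_u=Q_kV_u .$$
By (A.1), $S_u$ is skew-symmetric and
$$S_u^TS_u+C_u^TC_u=V_u^TV_u=|u|^2I. \tag{A.5}$$
Write $S_i,C_i$ when $u=e_i$, and put $a_i=\|C_i\|_F^2$. With $\nu=k+1=d-m$ and $\delta=\nu(\nu-1)/(d-1)$, we have
$$Ea_i=m-t_2=\nu-\delta. \tag{A.6}$$

**Step 3.** Assume $m\ge26k^4$, so that $\delta\le k(k+1)/m\le1$. We first show that, for some $\Sigma$, all the matrices $A_u=C_uC_u^T$ with $|u|=1$ are close to one projection of rank $\nu$.

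The starting point, which needs a third column, is the following consequence of (A.2):
$$
E\|Q_3(P_1-P_2)\|_F^2=2(m-2t_2+t_3)=\frac{2m\delta}{d-2}\le2\delta. \tag{A.7}
$$
It holds for any three distinct indices. Put $A=A_{e_1}$ and $W=S_1^TS_1$, and let
$$\beta=\operatorname{tr}(A-A^2)=\operatorname{tr}(W-W^2)=\tfrac12\|Q_1Q_k-Q_kQ_1\|_F^2 .$$
Since
$$Q_1Q_k-Q_kQ_1=Q_1(Q_k-Q_2)+(Q_1-Q_k)Q_2+Q_k(Q_2-Q_1),$$
(A.7) gives $E\beta\le9\delta$.

Next let $w=\operatorname{tr}W=m-a_1$. By (A.3) and (A.4), $E(w^2+2w-2\beta)=\mu_m/(d^2-1)$. Therefore
$$
\operatorname{Var}(a_1)=2E\beta+t_2\Big\{\frac{(m+1)(m+2)}{d+1}-t_2-2\Big\}=2E\beta-\frac{2t_2\delta}{d+1}\le18\delta .
$$
With (A.6), this gives $E(a_1-\nu)^2\le19\delta$.

For a symmetric $(k-1)\times(k-1)$ matrix $T$, put $P(T)=\sum T_{ij}V_iV_j^T$. On matrices of trace zero, $E\|Q_kP(T)\|_F^2$ is an orthogonally invariant quadratic form, and so is a multiple of $\|T\|_F^2$. By (A.7), the multiple is at most $\delta$. Now
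$$A_u-A=Q_kP(uu^T-e_1e_1^T)Q_k,\qquad \|uu^T-e_1e_1^T\|_F^2\le2\quad(|u|=1).$$
Expand in an orthonormal basis of the trace zero symmetric matrices, which has $(k-2)(k+1)/2$ elements. By Cauchy–Schwarz, $\Delta=\max_{|u|=1}\|A_u-A\|$ satisfies $E\Delta^2\le(k-2)(k+1)\delta$.

By Markov's inequality, the probability that at least one of the inequalities
$$\beta<\tfrac18,\qquad|a_1-\nu|<\tfrac34,\qquad\Delta<\tfrac14$$
fails is at most
$$\{72+34+16(k-2)(k+1)\}\delta\le\frac{16k^4+58k^2+74k}{m}<1 .$$
Fix a $\Sigma$ for which all three hold. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues above $1/2$. The eigenvalues of $A$ lie in $[0,1]$, where $\min(t,1-t)\le2t(1-t)$. Hence $\|A-\Pi\|_*\le2\beta<1/4$. Since $\operatorname{tr}A=a_1$, it follows that
$$\operatorname{rank}\Pi=\nu,\qquad\|A_u-\Pi\|<\tfrac12\quad\text{for all }|u|=1. \tag{A.8}$$

The space $\mathbb R^m\oplus\operatorname{range}\Pi$ has dimension $d$. On it, define
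$$\Gamma_u(x,y)=(S_ux-C_u^Ty,\ \Pi C_ux).$$
This map is skew-symmetric and depends linearly on $u$. We claim that it is invertible when $|u|=1$.

Suppose $\Gamma_u(x,y)=0$. Put $z=S_ux=C_u^Ty$ and $\kappa=\|A_u-\Pi\|<1/2$. Then
$$|z|^2=y^TA_uy\ge(1-\kappa)|y|^2.$$
Also $C_ux=(I-\Pi)C_ux$ and $\|(I-\Pi)C_u\|^2\le\kappa$, so (A.5) gives
$$|z|^2=|x|^2-|C_ux|^2\ge(1-\kappa)|x|^2.$$
On the other hand, with $W_u=S_u^TS_u$ we have $(C_uS_u)^T(C_uS_u)=W_u-W_u^2$, whose eigenvalues are at most $1/4$. Thus
$$|z|^2=y^TC_uS_ux\le\tfrac12|x||y|.$$
Since $1-\kappa>1/2$, these three inequalities force $x=y=0$.

So $\Gamma_{e_1},\dots,\Gamma_{e_{k-1}}$ define tangent vector fields on the unit sphere that are independent at every point. By Adams' theorem, $k\le\mathrm{RH}(d)$. This proves the first case of part (b).

**Step 4.** In this step $m\ge k\ge3$ are arbitrary, and all constants in $O(\cdot)$ are absolute. Put $\lambda=mk/d$, so that $k/3\le\lambda\le k$. By (A.2),
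$$s_2=d\lambda^2\{1+O(1/k)\},\qquad s_3=d\lambda^3\{1+O(1/k)\}.$$
Since $\operatorname{tr}R=0$ and $mk=d\lambda$,
$$
\begin{aligned}
E\operatorname{tr}\{(R+I)(R-\lambda I)^2\}&=s_3+(1-2\lambda)s_2+d\lambda^3=O(mk^2),\\
E\operatorname{tr}\{(R-\lambda I)^2\}&=s_2+d\lambda^3=O(mk^3).
\end{aligned}
$$
As $\Sigma=\sum P_i$, the eigenvalues of $R$ lie in $[-1,k-1]$, where $t^2\le k(t+1)+1$. Hence $E\operatorname{tr}\{R^2(R-\lambda I)^2\}=O(mk^3)$, and so
$$E\operatorname{tr}R^4=2\lambda s_3-\lambda^2s_2+O(mk^3)=d\lambda^4+O(mk^3). \tag{A.9}$$

We now expand the second identity in (A.4). By (A.1), we can write $R=\sum_\alpha K_\alpha\otimes L_\alpha$, with $K_\alpha$ and $L_\alpha$ skew-symmetric of orders $k$ and $m$. In the following sums over $\alpha_1,\dots,\alpha_4$, we abbreviate $K_{\alpha_i},L_{\alpha_i}$ to $K_i,L_i$:
$$
\begin{aligned}
x_1&=\sum\operatorname{tr}(K_1K_3)\operatorname{tr}(K_2K_4)\operatorname{tr}(L_1L_2)\operatorname{tr}(L_3L_4),\\
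x_2&=\sum\operatorname{tr}(K_1K_2)\operatorname{tr}(K_3K_4)\operatorname{tr}(L_1L_2L_3L_4),\\
x_3&=\sum\operatorname{tr}(K_1K_3)\operatorname{tr}(K_2K_4)\operatorname{tr}(L_1L_2L_3L_4),\\
x_4&=\sum\operatorname{tr}(K_1K_2K_3K_4)\operatorname{tr}(L_1L_2L_4L_3).
\end{aligned}
$$
Define $x_2'$ and $x_3'$ by exchanging $K$ and $L$. Polarizing (A.3) expresses $E\prod_{i=1}^4v^TL_iv'$ as the sum over the three pairings of products of two traces, plus twice the sum of the traces over the three cyclic orders up to reversal. Multiplying by the same expression in the $K_i$ gives
$$
\frac{\mu_k\mu_m}{d^2-1}=E\big\{(\operatorname{tr}R^2)^2+2x_1+4(x_2+x_2')+2(x_3+x_3')+4\operatorname{tr}R^4+8x_4\big\}. \tag{A.10}
$$
We bound the terms on the right from below, each time by Cauchy–Schwarz.

(i) The symmetric $m\times m$ matrix $N=\sum\operatorname{tr}(K_1K_2)L_1L_2$ has $\operatorname{tr}N=\operatorname{tr}R^2$ and $\operatorname{tr}N^2=x_2$. Since $E(\operatorname{tr}R^2)^2\ge s_2^2$, we get $Ex_2\ge s_2^2/m$. Likewise $Ex_2'\ge s_2^2/k$.

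(ii) The sum $x_4$ is the Frobenius inner product of $R^2$ with the matrix obtained from it by transposing each block. Thus $x_4\ge-\operatorname{tr}R^4$.

(iii) Let $M_{abce}=\sum\operatorname{tr}(K_1K_2)(L_1)_{ab}(L_2)_{ce}$. Then $x_1=\sum M_{abce}^2$ and $x_3=\sum M_{abce}M_{bcea}$. Thus $x_1\ge x_3$.

(iv) In terms of blocks, $x_3=\sum_{i,j,p,q}\operatorname{tr}(S_{ij}S_{pq}S_{ji}S_{qp})$. Put $Z_{ij}=\sum_pV_pS_{ij}V_p^T$. From $V_p^TV_q=\delta_{pq}I+S_{pq}$ and (A.1),
$$
\sum_{i,j}\|Z_{ij}\|_F^2=x_3+k\operatorname{tr}R^2,\qquad
\sum_{i,j}\operatorname{tr}(V_i^TZ_{ij}V_j)=\operatorname{tr}R^3-2\operatorname{tr}R^2 .
$$
Since $\|V_iV_j^T\|_F^2=m$, we obtain the first bound below. The second follows by exchanging the roles of rows and columns.
$$
\begin{aligned}
Ex_3&\ge\frac{(s_3-2s_2)^2}{k^2m}-ks_2=m\lambda^4+O(mk^3),\\
Ex_3'&\ge\frac{(s_3-2s_2)^2}{m^2k}-ms_2=k\lambda^4+O(m^2k^2).
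\end{aligned}
$$

By (i)–(iv) and (A.9), the right side of (A.10) is at least
$$s_2^2\Big(1+\frac4k+\frac4m\Big)+(4m+2k-4d)\lambda^4-O(m^2k^2).$$
The left side equals
$$
s_2^2\,\frac{(k+1)(k+2)}{k(k-1)}\cdot\frac{(m+1)(m+2)}{m(m-1)}\cdot\frac{d-1}{d+1}
=s_2^2\Big(1+\frac4k+\frac4m\Big)-2d\lambda^4+O(m^2k^2).
$$
Since $4m+2k-2d=2(m-1)$, comparison gives $(m-1)\lambda^4=O(m^2k^2)$. Hence $m\ge ck^2$ for an absolute constant $c>0$.

**Step 5.** We show that, for every positive even $r\le k-1$,
$$m\ge8r^2\nu\quad\text{implies}\quad m\ge2^{r/2-2}. \tag{A.11}$$
The method is the Fourier bound for approximate representations of Moore and Russell (2015); see also Gowers and Hatami (2017). Pellegrino and Raposo (2026) applied it to almost anticommuting matrices. We include the version needed here.

By (A.6), we can fix a $\Sigma$ with $a_1+\dots+a_r\le r\nu$. By (A.5) and polarization, $\|S_i\|\le1$ and
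$$
\|S_i^2+I\|_*=a_i,\qquad\|S_iS_j+S_jS_i\|_*=\|C_i^TC_j+C_j^TC_i\|_*\le a_i+a_j\quad(i\ne j).
$$
Let $\gamma_1,\dots,\gamma_r$ be anticommuting unitary matrices of order $2^{r/2}$ with $\gamma_i^2=-I$. For $\sigma\subseteq\{1,\dots,r\}$, let $\gamma^\sigma$ and $S^\sigma$ be the products of the $\gamma_i$ and of the $S_i$ over $i\in\sigma$, in increasing order. The $\gamma^\sigma$ are orthogonal in the Frobenius inner product, so
$$\Psi=2^{-r}\sum_\sigma S^\sigma\otimes\gamma^\sigma\quad\text{satisfies}\quad\|\Psi\|_F^2\le2^{-r/2}m .$$

In $\operatorname{tr}(\Psi^2\Psi^*)$, only the triples $(\sigma,\tau,\sigma\triangle\tau)$ contribute. For these, $\gamma^\sigma\gamma^\tau(\gamma^{\sigma\triangle\tau})^*=\varepsilon I$, where the sign $\varepsilon$ is found by sorting the word and cancelling squares. Perform the same operations on $S^\sigma S^\tau(S^{\sigma\triangle\tau})^T$. Each letter occurs at most twice, so each pair of distinct letters is exchanged at most four times. All other factors have norm at most 1, and therefore
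$$
\big|\operatorname{tr}\{S^\sigma S^\tau(S^{\sigma\triangle\tau})^T\}-\varepsilon m\big|\le4\sum_{i<j\le r}(a_i+a_j)+\sum_{i\le r}a_i\le4r^2\nu .
$$
It follows that
$$2^{-r/2}(m-4r^2\nu)\le\operatorname{tr}(\Psi^2\Psi^*)\le\|\Psi\|_F^3\le(2^{-r/2}m)^{3/2},$$
which proves (A.11).

Finally, suppose that a prior exists with $k\ge3$ and $k>\mathrm{RH}(d)$. By Steps 3 and 4, $ck^2\le m<26k^4$. Take $r=2\lceil\log_2m\rceil+6$, so that $r=O(\log k)$ and $2^{r/2-2}>m$. By (A.11), either $r\ge k$ or $ck^2\le m<8r^2(k+1)$. Each alternative bounds $k$ by an absolute constant. Then $m<26k^4$ is bounded as well, and part (b) is proved. ∎

## Appendix B. Proof of Proposition 3.1

Here $d=m+4\ge8$. First let $d=4n$, and identify $\mathbb R^d$ with the quaternionic space $\mathbb H^n$. In (3.2), take $J_1,J_2,J_3$ to be left multiplication by the three imaginary units. If $q_1,q_2,q_3$ are the first rows of $H$, the conditional correlations of the diagonal entries are
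$$\rho_{ab}=\langle J_aq_a,J_bq_b\rangle. \tag{B.1}$$
They are unchanged by orthogonal maps that commute with the $J_a$. We may therefore take
$$q_1=(1,0,\dots,0),\qquad q_2=\big(\alpha,\sqrt{1-|\alpha|^2},0,\dots,0\big),$$
where the imaginary quaternion $\alpha$ has the law of three coordinates of a uniform unit vector in $\mathbb R^{d-1}$. Given $\alpha$, the vector $q_3$ is uniform among the unit vectors of $\mathbb R^d$ orthogonal to $q_1$ and $q_2$.

This recipe makes sense for every $d\ge8$, if we regard $\mathbb R^d$ as a real subspace of some $\mathbb H^n$ that contains $\mathbb H^2$. It always produces a correlation matrix, since (B.1) is the Gram matrix of three unit vectors.

The correlation $\rho_{12}$ is linear in $\alpha$. For $a=1,2$, we have $\rho_{a3}=\langle w_a,q_3\rangle$ with $w_a=J_3^TJ_aq_a\in\mathbb H^2$. All inner products among $q_1,q_2,w_1,w_2$ are constant or linear in $\alpha$. Averaging over $q_3$ and then over $\alpha$ shows that every joint moment of the $\rho_{ab}$ is a rational function of $d$. The same then holds for every moment of the resulting trivariate normal mixture.

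Every joint moment of $Y(O_{11},O_{22},O_{33})$ is also a rational function of $d$, as one sees by averaging over the third, second and first columns of $O$ in turn. The two rational functions agree when $4$ divides $d$, and so they agree for all $d\ge8$. Both distributions have normal marginals and are thus determined by their moments. This proves the first assertion, and the second follows from (3.3). ∎
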